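# Tree representations of the normal map and robust equilibria on epi-Lipschitz sets: the exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract** A price $p$ is called robust for a compact set $S$ of $\mathbb{R}^3$ when every continuous vector field close to $p$ meets the normal cone of $S$ at some point. Almost every price is shown to be robust when the boundary of $S$ is of class $C^{1,\alpha}$ with $\alpha>1/3$. This exponent is optimal. Every compact set bounded by a smooth torus is approximated by sets, of class $C^{1,\alpha}$ for all $\alpha<1/3$, whose normal (Gauss) map factors through a tree and for which no price is robust. The same exponent is the threshold, in $\mathbb{R}^3$, for the Morse–Sard property of almost every linear objective. The case $\alpha=1/3$ is left open.

**Keywords** Epi-Lipschitz set · Normal cone · Generalized equilibrium · Gauss map · Convex integration · Morse–Sard theorem

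**Mathematics Subject Classification** 49J53 · 53A05 · 58K05 · 90C31

## 1 Introduction

Following Rockafellar [17], a closed subset $S$ of $\mathbb{R}^n$ is epi-Lipschitz when, near each boundary point and in suitable coordinates, it is the epigraph of a Lipschitz function. Czarnecki and Thibault [6] characterized this property by the condition $0\notin\partial\Delta_S(x)$ on the boundary, where $\Delta_S$ is the signed distance function. They also proved that the Clarke normal cone at a boundary point is $N(S;x)=\mathbb{R}_+\partial\Delta_S(x)$. A point $x$ which maximizes a linear function $\langle p,\cdot\rangle$ over $S$ satisfies

$$p\in N(S;x). \tag{1.1}$$

In Economics, $p$ is a price and (1.1) is the marginal pricing rule [2]. When $p$ is replaced by a mapping $F:S\to\mathbb{R}^n$, a point $x\in S$ with $F(x)\in N(S;x)$ is called a *generalized equilibrium* of $F$. The closing section of [6] points to the theory of such equilibria, which rests on the following result of Cornet and Czarnecki.

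**Theorem 1.1** [5] *Let $S$ be a compact epi-Lipschitz set of $\mathbb{R}^n$ whose Euler characteristic $\chi(S)$ is not zero. Then, every continuous mapping $F:S\to\mathbb{R}^n$ has a generalized equilibrium.*

When $\chi(S)=0$, the rule (1.1) still has solutions, obtained by maximization, and one may ask whether they survive a small error in the price. Let us say that a unit vector $p$ is a *robust price* for $S$ if there is a real $\varepsilon>0$ such that every continuous $F:S\to\mathbb{R}^n$ with $\sup_S|F-p|<\varepsilon$ has a generalized equilibrium. If the boundary $\operatorname{bdry}S$ is of class $C^2$, almost every price is robust, by Sard's theorem (compare [18]). The present paper determines how much regularity this requires in $\mathbb{R}^3$. Denoting by $\nu$ the outer unit normal, we prove the following.

- If $\nu$ is Hölder continuous with an exponent $\alpha>1/3$, almost every price is robust (Theorem 2.1).
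- Every set bounded by a smooth torus can be approximated by sets for which $\nu$ is Hölder continuous with every exponent $\alpha<1/3$ and *factors through a tree* (Theorem 3.1). For these sets no price is robust.

The second statement is also a result on closed surfaces. The Gauss map of such a surface covers the sphere, but here it does so in the manner of a Peano curve, through a one-dimensional space, and all its local degrees vanish. No closed $C^1$ surface of this kind seems to have been known.

Pogorelov [16] and Korobkov [12] proved that a $C^1$ graph is developable when its Gauss image has measure zero, respectively empty interior. Space-filling maps of rank one, and maps which factor through trees, are studied in [11,19,21], without the constraint of being a Gauss map or a gradient. On the torus, Ghomi [8] found an embedding all of whose shadows are connected, and Ball and Zarnescu [1, Proposition 6.1] found a transverse field with values in a thin band of the sphere. Hölder thresholds between flexibility and rigidity are familiar for isometric embeddings [4] and for the very weak Monge–Ampère equation. For the latter, [3] gives flexibility below $1/3$ and [13] gives rigidity above $2/3$. In the problem considered here the two exponents coincide.

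The construction is a convex integration in the sense of Nash [15] and Gromov [9], with the mollification and Hölder estimates of [4]. Embeddedness is preserved through a chain of small rotations, as in Gromov's theorem on directed embeddings (see [7]). The new step is the grafting of segments on a tree, arranged so that dividing the error by $N$ multiplies the frequency by $N^3$ only.

The rigidity statement is proved in Sect. 2, and the tree representations are constructed in Sect. 3. The last section gives consequences for linear objectives and for higher dimensions, where the optimal exponent is not determined.

## 2 Topological and measure properties of the normal map

Throughout the paper, $|\cdot|$ is the Euclidean norm, $\mathbb{S}^{n-1}$ the unit sphere of $\mathbb{R}^n$, and $B(x,r)$ (resp. $B[x,r]$) the open (resp. closed) ball. For a mapping $f$, we write $\|f\|$ for its supremum norm and $\operatorname{Lip}f$ for its Lipschitz constant.

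A *body* is a nonempty compact set $S$ of $\mathbb{R}^n$ which is the closure of its interior and whose boundary is a $C^1$ hypersurface. It is epi-Lipschitz, with $N(S;x)=\mathbb{R}_+\nu(x)$ on the boundary and $N(S;x)=\{0\}$ in the interior. It is *of class $C^{1,\alpha}$* when its normal map $\nu$ is $\alpha$-Hölder continuous.

A *tree* is a compact metric space $(\Gamma,d)$ in which any two points are joined by a unique arc, this arc being isometric to an interval. It is *finite* if it is a union of finitely many arcs. A mapping *factors through a tree* if it can be written $\varphi\circ g$, where $g$ is continuous with values in a tree $\Gamma$ and $\varphi$ is continuous on $\Gamma$.

For unit vectors $a\ne-b$, we denote by $O(a,b)$ the rotation which sends $a$ to $b$ and fixes the vectors orthogonal to both:

$$O(a,b):=I+2\,b\,a^{T}-\frac{(a+b)(a+b)^{T}}{1+\langle a,b\rangle}. \tag{2.1}$$

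It depends smoothly on $(a,b)$, and it moves each unit vector by an angle at most equal to the angle between $a$ and $b$.

**Proposition 2.1** *Let $S$ be a body of $\mathbb{R}^n$. Assume that $\nu$ is a uniform limit of continuous mappings from $\operatorname{bdry}S$ into $\mathbb{S}^{n-1}$ whose images have measure zero. Then, no price is robust for $S$.*

*Proof* Fix $p\in\mathbb{S}^{n-1}$ and $\varepsilon\in]0,1[$. Choose such a mapping $h$ with $\|h-\nu\|<\varepsilon/3$, and a unit vector $p'$ outside its image with $|p'-p|<\varepsilon/3$. On the boundary put

$$F(x):=O(h(x),\nu(x))\,p'.$$

Then $|F(x)|=1$ and $|F(x)-p|\le2\varepsilon/3$. Further $F(x)\ne\nu(x)$, since $p'\ne h(x)$. Extend $F$ continuously to $S$ with values in the ball $B[p,2\varepsilon/3]$. The extension does not vanish, so it has no generalized equilibrium. □

**Corollary 2.1** *If the normal map of a body $S$ of $\mathbb{R}^3$ factors through a tree, then it is a uniform limit of mappings $\psi\circ g'$, with $g'$ continuous into a finite tree and $\psi$ Lipschitz into $\mathbb{S}^2$. In particular, no price is robust for $S$.*

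*Proof* Write $\nu=\varphi\circ g$. The arcs joining the points of a finite $\delta$-net of $\Gamma$ form a finite tree $\Gamma'$, and the nearest point retraction $\pi:\Gamma\to\Gamma'$ moves points by at most $\delta$. Take $g':=\pi\circ g$, and for $\psi$ a piecewise geodesic approximation of $\varphi$ on $\Gamma'$. The image of $\psi$ has finite length, so Proposition 2.1 applies. □

In the opposite direction, robustness is linked with the set of stationary values

$$V(p):=\{\langle p,x\rangle:\ x\in\operatorname{bdry}S,\ \nu(x)=p\}.$$

**Proposition 2.2** *Let $S$ be a body of $\mathbb{R}^3$ and let $p\in\mathbb{S}^2$. Assume that $\langle p,\cdot\rangle$ attains its maximum $\mu$ over $S$ at exactly one point. If $p$ is not robust, then $V(p)$ contains an interval $]\mu-\eta,\mu[$ with $\eta>0$.*

*Proof* Choose orthonormal coordinates in which $p=(0,0,1)$ and the maximizer is $(0,0,\mu)$. The normal at this point is $p$. So, a piece of the boundary is the graph of a $C^1$ function $f$ over a closed disc $D$ centered at $0$, and $\nu$ is a positive multiple of $(-\nabla f,1)$ there. By uniqueness of the maximizer,

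$$\eta:=\mu-\max_{\operatorname{bdry}D}f>0.$$

Suppose that some $t\in]\mu-\eta,\mu[$ is not in $V(p)$. Then $\{f=t\}$ is a nonempty compact subset of $\operatorname{int}D$ on which $\nabla f\ne0$. Any of its components is a $C^1$ Jordan curve $J$, with $\nabla f$ as a normal field. By the theorem of turning tangents [10], $\nabla f$ has winding number one along $J$.

If $F=(F_1,F_2,F_3)$ is continuous and close enough to $p$, then $F_3>0$ and the field

$$y\mapsto\nabla f(y)+\frac{(F_1,F_2)}{F_3}\big(y,f(y)\big)$$

still has winding number one along $J$. It then vanishes at a point $y$ enclosed by $J$, and this point lies in $D$. At $(y,f(y))$ we get $F=F_3\,(-\nabla f(y),1)$, which is a normal vector. Thus $p$ is robust, a contradiction. □

The next proposition is the covering argument of Sard, applied to the family of all tangent planes. We put

$$\omega(r):=\sup\{|\nu(x)-\nu(y)|:\ x,y\in\operatorname{bdry}S,\ |x-y|\le r\}.$$

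**Proposition 2.3** *Let $S$ be a body of $\mathbb{R}^3$ with $\omega(r)=o(r^{1/3})$ as $r\downarrow0$. Then, $V(p)$ has measure zero for almost every $p\in\mathbb{S}^2$.*

*Proof* By Fubini's theorem, it suffices to show that the compact set

$$Z:=\{(\nu(x),\langle\nu(x),x\rangle):\ x\in\operatorname{bdry}S\}$$

has measure zero in $\mathbb{S}^2\times\mathbb{R}$. For $r$ small, cover the boundary by at most $Cr^{-2}$ balls $B(x_i,r)$ centered on it, with $C$ independent of $r$. Each boundary point $x\in B(x_i,r)$ is joined to $x_i$ by a $C^1$ path $\gamma$ in the boundary, of length at most $2r$. Since $\langle\nu(\gamma),\gamma'\rangle=0$, we have

$$|\langle\nu(x),x-x_i\rangle|=\Big|\int\langle\nu(x)-\nu(\gamma),\gamma'\rangle\Big|\le2r\,\omega(2r).$$

So, the corresponding part of $Z$ is contained in

$$\{(p,t):\ |p-\nu(x_i)|\le\omega(2r),\ |t-\langle p,x_i\rangle|\le2r\,\omega(2r)\},$$

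whose measure is at most $4\pi r\,\omega(2r)^3$. The measure of $Z$ is then at most $4\pi C\,\omega(2r)^3/r$, which tends to $0$. □

Putting the last two propositions together gives the rigidity statement.

**Theorem 2.1** *Let $S$ be a body of $\mathbb{R}^3$ with $\omega(r)=o(r^{1/3})$, which holds in particular if $S$ is of class $C^{1,\alpha}$ with $\alpha>1/3$. Then, the robust prices form an open set of full measure in $\mathbb{S}^2$, and $\nu$ does not factor through a tree.*

*Proof* Openness is clear from the definition. The support function of $S$ is convex and positively homogeneous, hence differentiable at almost every $p\in\mathbb{S}^2$, and at such a $p$ the maximizer is unique. Propositions 2.2 and 2.3 then show that almost every price is robust. The last assertion follows from Corollary 2.1. □

## 3 Representations of normal maps through trees

Mappings on the torus $\mathbb{T}:=\mathbb{R}^2/\mathbb{Z}^2$ will be identified with periodic mappings on $\mathbb{R}^2$, and $(e_1,e_2)$ is the canonical basis. The normal of a surface described by a function $u$ on $\mathbb{T}$ has the form $G(x,u(x),\nabla u(x))$. Only one property of $G$ will be needed. So, we fix $t_0>0$ and a $C^\infty$ mapping

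$$G:\mathbb{T}\times\,]-2t_0,2t_0[\,\times\mathbb{R}^2\to\mathbb{S}^2$$

such that, writing $z=(x,t)$,

$$(z,\xi)\mapsto(z,G(z,\xi))\ \text{ is a diffeomorphism onto an open set.} \tag{3.1}$$

Let $m\ge1$. By (3.1) and compactness, there are $\varrho>0$ and $L\ge1$ with the following properties. For $z,z'\in\mathbb{R}^2\times[-t_0,t_0]$ with $|z-z'|\le\varrho$, and $|\zeta|\le m$, the equation

$$G\big(z',\zeta+E\big)=G(z,\zeta) \tag{3.2}$$

has a unique solution $E=E(z,z',\zeta)$. It is smooth and vanishes when $z=z'$, and on the above convex set

$$|E|\le L|z-z'|,\qquad|\partial_zE|\le L,\qquad|\partial_{z'}E|\le L,\qquad|\partial_\zeta E|\le1,\qquad|\partial_\zeta G|\le L. \tag{3.3}$$

Let $u:\mathbb{T}\to[-t_0,t_0]$ and $\xi:\mathbb{T}\to\mathbb{R}^2$ be Lipschitz. We say that $(\Gamma,g,\varphi)$ *represents* the pair $(u,\xi)$ if $\Gamma$ is a finite tree, $g:\mathbb{T}\to\Gamma$ and $\varphi:\Gamma\to\mathbb{S}^2$ are Lipschitz, and

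$$G(x,u(x),\xi(x))=\varphi(g(x))\quad\text{for all }x\in\mathbb{T}.$$

The aim is to reach $\xi=\nabla u$. The first lemma says that $\xi$ can be modified at will, in one direction, on disjoint rectangles.

**Lemma 3.1** *Let $(\Gamma,g,\varphi)$ represent $(u,\xi)$, and let $\mathcal{Q}$ be a locally finite, $\mathbb{Z}^2$-invariant family of pairwise disjoint closed rectangles of $\mathbb{R}^2$. Let the following be given:*

- *a Lipschitz mapping $r:\mathbb{R}^2\to\mathbb{R}^2$, constant on each rectangle, with $r-\mathrm{id}$ periodic;*
- *a Lipschitz function $b:\mathbb{T}\to\mathbb{R}$, vanishing outside the interiors of the rectangles, with $\|\xi\|+\|b\|\le m$;*
- *a unit vector $e$ and a Lipschitz function $\tilde u:\mathbb{T}\to[-t_0,t_0]$.*

*Put $\zeta:=\xi\circ r+be$, $z(x):=(r(x),u(r(x)))$ and $\tilde z(x):=(x,\tilde u(x))$, and assume that $\|z-\tilde z\|\le\varrho$. Then, there are $\tilde\xi$ and a triple $(\tilde\Gamma,\tilde g,\tilde\varphi)$ representing $(\tilde u,\tilde\xi)$ such that:*

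(a) $\|\tilde\xi-\zeta\|\le L\|z-\tilde z\|$ *and* $\operatorname{Lip}\tilde\xi\le2\operatorname{Lip}\zeta+L(\operatorname{Lip}z+\operatorname{Lip}\tilde z)$;

(b) *$\Gamma$ is a subtree of $\tilde\Gamma$, each point of $\tilde\Gamma$ is within distance $\|b\|$ of $\Gamma$, and $\tilde\varphi$ extends $\varphi$ with* $\operatorname{Lip}\tilde\varphi\le\max\{\operatorname{Lip}\varphi,L\}$;

(c) $d(\tilde g,g\circ r)\le\|b\|$ *and* $\operatorname{Lip}\tilde g\le\operatorname{Lip}g\,\operatorname{Lip}r+\operatorname{Lip}b$.

*Proof* Modulo $\mathbb{Z}^2$, there are finitely many rectangles $Q$. For each of them let $y_Q$ be the value of $r$ on $Q$. Attach to $\Gamma$ a copy $I_Q$ of the interval $[-\|b\|,\|b\|]$, by identifying its point $0$ with $g(y_Q)$. With the path metric, this gives a finite tree $\tilde\Gamma$. Extend $\varphi$ by

$$\tilde\varphi(s):=G\big(y_Q,u(y_Q),\xi(y_Q)+se\big)\quad\text{for }s\in I_Q.$$

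Then (b) holds by (3.3).

For $x\in Q$, let $\tilde g(x)$ be the point $b(x)$ of $I_Q$, and outside the rectangles put $\tilde g(x):=g(r(x))$. If $x,x'$ lie in the same rectangle, then $d(\tilde g(x),\tilde g(x'))=|b(x)-b(x')|$. Otherwise $b$ vanishes somewhere on the segment $[x,x']$, so $|b(x)|+|b(x')|\le\operatorname{Lip}b\,|x-x'|$, while

$$d(\tilde g(x),\tilde g(x'))\le|b(x)|+d\big(g(r(x)),g(r(x'))\big)+|b(x')|.$$

This proves (c).

By construction $\tilde\varphi(\tilde g(x))=G(z(x),\zeta(x))$ for every $x$. Put $\tilde\xi:=\zeta+E(z,\tilde z,\zeta)$. By (3.2) the triple represents $(\tilde u,\tilde\xi)$, and (a) follows from (3.3). □

Given a real $\varepsilon>0$ and an integer $\lambda\ge1$, we call $(u,\xi,\Gamma,g,\varphi)$ an *$(\varepsilon,\lambda)$-solution* when $u$ is of class $C^\infty$, $(\Gamma,g,\varphi)$ represents $(u,\xi)$, and

$$\|\nabla u-\xi\|\le\varepsilon,\qquad\max\{\operatorname{Lip}\nabla u,\ \operatorname{Lip}\xi,\ \operatorname{Lip}g\}\le\varepsilon\lambda. \tag{3.4}$$

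The next proposition is the main step.

**Proposition 3.1** *There is an absolute constant $K\ge1$ such that, for each $m\ge1$, there is $\Lambda>0$, depending on $G$, $t_0$ and $m$, with the following property. Let $(u,\xi,\Gamma,g,\varphi)$ be an $(\varepsilon,\lambda)$-solution and let $N\ge1$ be an integer, with*

$$\|u\|\le t_0/2,\qquad\|\nabla u\|+K\varepsilon\le m,\qquad\varepsilon\lambda\ge\Lambda N. \tag{3.5}$$

*Then, there is a $(K\varepsilon/N,\lambda N^3)$-solution $(u',\xi',\Gamma',g',\varphi')$ such that*

$$\|u'-u\|\le K\varepsilon/\lambda,\qquad\|\nabla u'-\nabla u\|\le K\varepsilon,\qquad d(g',g)\le K\varepsilon. \tag{3.6}$$

*Further, $\Gamma$ is a subtree of $\Gamma'$, each point of $\Gamma'$ is within distance $K\varepsilon$ of $\Gamma$, and $\varphi'$ extends $\varphi$ with $\operatorname{Lip}\varphi'\le\max\{\operatorname{Lip}\varphi,\Lambda\}$.*

*Proof* We first fix a pattern, once and for all. Let $\mathcal{Q}_0$ consist of the translates by $\mathbb{Z}^2$ of the two rectangles

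$$\big[\tfrac1{10},\tfrac4{10}\big]\times\big[-\tfrac3{10},\tfrac3{10}\big]\quad\text{and}\quad\big[\tfrac6{10},\tfrac9{10}\big]\times\big[\tfrac2{10},\tfrac8{10}\big].$$

They are pairwise disjoint, and each horizontal line meets the interior of one of them. So, there is a smooth periodic function $P$, vanishing outside their interiors, with

$$\int_0^1P(s,t)\,ds=1\quad\text{for all }t.$$

The function $W(s,t):=\int_0^s(P(s',t)-1)\,ds'$ is then smooth and periodic. Let $\rho:\mathbb{R}^2\to\mathbb{R}^2$ be smooth and constant on each rectangle, with $\rho-\mathrm{id}$ periodic. Let $\kappa$ be an even, compactly supported mollifier.

Below, $C$ stands for constants depending only on $P$, $\rho$ and $\kappa$, and $O(s)$ for a function bounded by $Cs$. The number $K$ is taken larger than all these constants. Since (3.5) gives $\varepsilon\le m$ and $1/\lambda\le m/\Lambda$, we can choose $\Lambda\ge L$ so large that (3.5) implies

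$$Km/\lambda\le\varrho,\qquad K\varepsilon/\lambda\le t_0/2,\qquad KLmN\le\varepsilon\lambda. \tag{3.7}$$

The first partial derivative is corrected without raising the frequency.

**Claim 1.** *There are a Lipschitz function $w$ on $\mathbb{T}$ and a pair $(u,\eta)$, represented by a triple $(\Gamma_1,g_1,\varphi_1)$, such that*

$$\|w\|\le C\varepsilon/\lambda,\qquad\operatorname{Lip}w\le C\varepsilon,\qquad\|\eta-\nabla u\|\le C\varepsilon,\qquad\operatorname{Lip}\eta+\operatorname{Lip}g_1\le C\varepsilon\lambda,$$

*and $\partial_1(u+w)=\eta_1+O(\varepsilon/N)$.*

Put $r_1(x):=\rho(\lambda x)/\lambda$, so $\|r_1-\mathrm{id}\|\le C/\lambda$ and $\operatorname{Lip}r_1\le C$. By (3.4), the function $c:=\partial_1u-\xi_1\circ r_1$ satisfies $\|c\|\le C\varepsilon$ and $\operatorname{Lip}c\le C\varepsilon\lambda$. On each strip $k/\lambda\le x_1\le(k+1)/\lambda$, with $k\in\mathbb{Z}$, define

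$$b_1(x):=P(\lambda x)\,\lambda\int_{k/\lambda}^{(k+1)/\lambda}c(s,x_2)\,ds,\qquad w(x):=\int_{k/\lambda}^{x_1}(b_1-c)(s,x_2)\,ds.$$

The function $b_1$ vanishes near the edges of the strip. It has the same integral as $c$ on each horizontal segment crossing the strip, so $w$ vanishes on both edges. Hence $b_1$ and $w$ are periodic and Lipschitz, with

$$\|b_1\|\le C\varepsilon,\qquad\operatorname{Lip}b_1\le C\varepsilon\lambda,\qquad\|w\|\le C\varepsilon/\lambda,\qquad\operatorname{Lip}w\le C\varepsilon,$$

and $\partial_1(u+w)=\xi_1\circ r_1+b_1$.

Apply Lemma 3.1 with the rectangles $\lambda^{-1}Q$, $Q\in\mathcal{Q}_0$, and with $r_1$, $b_1$, $e_1$ and $\tilde u=u$. We have

$$\|\xi\|+\|b_1\|\le\|\nabla u\|+C\varepsilon\le m,\qquad\|z-\tilde z\|\le Cm/\lambda,\qquad\operatorname{Lip}z+\operatorname{Lip}\tilde z\le Cm.$$

By (3.7) the lemma applies, and it furnishes $\eta$ and $(\Gamma_1,g_1,\varphi_1)$ with

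$$\|\eta-\xi\circ r_1-b_1e_1\|\le\varepsilon/N,\qquad\operatorname{Lip}\eta+\operatorname{Lip}g_1\le C\varepsilon\lambda.$$

The claim follows.

**Claim 2.** *There are smooth functions $v$ and $a$ on $\mathbb{T}$ such that $\nabla v=\eta+ae_2+O(\varepsilon/N)$ and*

$$\|v-u\|\le C\varepsilon/\lambda,\qquad\|\nabla v-\nabla u\|\le C\varepsilon,\qquad\operatorname{Lip}\nabla v\le C\varepsilon\lambda N,$$

$$\|D^ja\|\le C\varepsilon(\lambda N)^j\quad\text{for }j=0,1,2.$$

Let $\kappa_\ell$ be the mollifier at the scale $\ell:=1/(\lambda N)$, and put

$$v:=(u+w)*\kappa_\ell,\qquad a:=\big(\partial_2(u+w)-\eta_2\big)*\kappa_\ell.$$

The function $\partial_2(u+w)-\eta_2$ is essentially bounded by $C\varepsilon$, which gives the bounds on $a$. Since $\kappa$ is even, $\|u*\kappa_\ell-u\|\le C\varepsilon\lambda\ell^2$. The bounds on $v$ then follow from (3.4) and from the bounds on $w$. Finally, by Claim 1,

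$$\nabla v=\eta*\kappa_\ell+ae_2+O(\varepsilon/N),$$

and $\|\eta*\kappa_\ell-\eta\|\le C\varepsilon\lambda\ell=C\varepsilon/N$.

The second partial derivative is corrected on rectangles with sides of orders $1/(\lambda N)$ and $1/(\lambda N^2)$. Put $Ax:=(\lambda N^2x_2,\ \lambda Nx_1)$ and

$$r_2:=A^{-1}\circ\rho\circ A,\qquad b_2:=a\,(P\circ A),\qquad u':=v+\frac{a\,(W\circ A)}{\lambda N^2}.$$

The matrix $A$ has integer entries, so $b_2$, $u'$ and $r_2-\mathrm{id}$ are periodic. Further,

$$\|r_2-\mathrm{id}\|\le\frac{C}{\lambda N},\qquad\operatorname{Lip}r_2\le CN,\qquad\|b_2\|\le C\varepsilon,\qquad\operatorname{Lip}b_2\le C\varepsilon\lambda N^2. \tag{3.8}$$

**Claim 3.** *One has $\nabla u'=\eta\circ r_2+b_2e_2+O(\varepsilon/N)$ and*

$$\|u'-u\|\le C\varepsilon/\lambda,\qquad\|\nabla u'-\nabla u\|\le C\varepsilon,\qquad\operatorname{Lip}\nabla u'\le C\varepsilon\lambda N^2.$$

Differentiating, and using $\partial_sW=P-1$, we obtain

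$$\partial_1(u'-v)=\frac{\partial_1a}{\lambda N^2}\,W\circ A+\frac aN\,(\partial_tW)\circ A=O(\varepsilon/N),$$

$$\partial_2(u'-v)=\frac{\partial_2a}{\lambda N^2}\,W\circ A+b_2-a=b_2-a+O(\varepsilon/N).$$

With Claim 2 this gives $\nabla u'=\eta+b_2e_2+O(\varepsilon/N)$. By Claim 1 and (3.8), we also have $\eta=\eta\circ r_2+O(\varepsilon/N)$. Each differentiation of $a$ costs a factor $C\lambda N$, and each differentiation of $W\circ A$ a factor $C\lambda N^2$. So,

$$\|D^j(u'-v)\|\le C\varepsilon(\lambda N^2)^{j-1}\quad\text{for }j=0,1,2,$$

and the remaining bounds follow from Claim 2.

To finish, apply Lemma 3.1 to $(u,\eta)$ and $(\Gamma_1,g_1,\varphi_1)$, with the rectangles $A^{-1}Q$, $Q\in\mathcal{Q}_0$, and with $r_2$, $b_2$, $e_2$ and $\tilde u=u'$. By (3.5), (3.7) and Claim 3, we have $\|u'\|\le t_0$, $\|\nabla u'\|\le m$ and $\|\eta\|+\|b_2\|\le m$. Also,

$$\|z-\tilde z\|\le Cm/\lambda,\q\qquad\operatorname{Lip}z+\operatorname{Lip}\tilde z\le CmN.$$

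By (3.7) and (3.8), the lemma furnishes $\xi'$ and a triple $(\Gamma',g',\varphi')$ representing $(u',\xi')$, with

$$\|\xi'-\eta\circ r_2-b_2e_2\|\le\varepsilon/N,\qquad\operatorname{Lip}\xi'+\operatorname{Lip}g'\le C\varepsilon\lambda N^2.$$

Hence $\|\nabla u'-\xi'\|\le C\varepsilon/N$ by Claim 3. Since $(K\varepsilon/N)(\lambda N^3)=K\varepsilon\lambda N^2$, we have obtained a $(K\varepsilon/N,\lambda N^3)$-solution. Moreover,

$$d(g',g)\le\|b_2\|+\operatorname{Lip}g_1\,\|r_2-\mathrm{id}\|+\|b_1\|+\operatorname{Lip}g\,\|r_1-\mathrm{id}\|\le C\varepsilon.$$

With Claim 3, this proves (3.6). The assertions on $\Gamma'$ and $\varphi'$ result from the two applications of Lemma 3.1(b). □

We now iterate.

**Proposition 3.2** *Let $(\Gamma_0,g_0,\varphi_0)$ represent a pair $(u_0,\xi_0)$, where $u_0$ is of class $C^\infty$ with $\|u_0\|<t_0/2$, and let $\sigma>0$. The following hold.*

(a) *For each $\delta>0$, there are a $C^\infty$ function $u$ with $\|u-u_0\|\le\sigma$, a finite tree $\Gamma$, and Lipschitz mappings $g:\mathbb{T}\to\Gamma$ and $\varphi:\Gamma\to\mathbb{S}^2$, such that*

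$$\|G(\cdot,u,\nabla u)-\varphi\circ g\|<\delta.$$

(b) *There are a function $u$ with $\|u-u_0\|\le\sigma$, of class $C^{1,\alpha}$ for every $\alpha<1/3$, a tree $\Gamma$, a continuous mapping $g:\mathbb{T}\to\Gamma$, and a Lipschitz mapping $\varphi:\Gamma\to\mathbb{S}^2$, such that*

$$G(\cdot,u,\nabla u)=\varphi\circ g.$$

*Proof* Choose $\varepsilon_0>\|\nabla u_0-\xi_0\|$, put $m:=1+\|\nabla u_0\|+2K\varepsilon_0$, and let $\Lambda$ be given by Proposition 3.1. Fix an integer $N_0\ge2K$. Choose $\lambda_0$ so large that the data form an $(\varepsilon_0,\lambda_0)$-solution and

$$\varepsilon_0\lambda_0\ge\Lambda N_0,\qquad2K\varepsilon_0/\lambda_0\le\min\{\sigma,\ t_0/2-\|u_0\|\}.$$

Put

$$N_q:=N_0+q,\qquad\varepsilon_{q+1}:=K\varepsilon_q/N_q,\qquad\lambda_{q+1}:=\lambda_qN_q^3.$$

Then $\sum_q\varepsilon_q\le2\varepsilon_0$. Since $\varepsilon_{q+1}\lambda_{q+1}=KN_q^2\varepsilon_q\lambda_q$, we also have $\varepsilon_q\lambda_q\ge\Lambda N_q$ for all $q$. By (3.6), the conditions (3.5) are then preserved at each step. So, Proposition 3.1 produces $(\varepsilon_q,\lambda_q)$-solutions $(u_q,\xi_q,\Gamma_q,g_q,\varphi_q)$ with $\|u_q-u_0\|\le\sigma$ and $\|\nabla u_q\|\le m$. As $\varepsilon_q\to0$, the assertion (a) is obtained by taking $q$ large.

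Let us prove (b). Fix $\alpha\in]0,1/3[$, and put $\Pi_q:=N_0\cdots N_{q-1}$, so $\Pi_q\ge q!$. By interpolation between (3.6) and (3.4), the $\alpha$-Hölder seminorm of $\nabla u_{q+1}-\nabla u_q$ is at most

$$(2K\varepsilon_q)^{1-\alpha}(2\varepsilon_{q+1}\lambda_{q+1})^\alpha\le2K\varepsilon_q\lambda_{q+1}^\alpha=2K\varepsilon_0\lambda_0^\alpha\,K^qN_q^{3\alpha}\,\Pi_q^{3\alpha-1}.$$

This is summable, since $3\alpha<1$. Thus $(u_q)_q$ converges in $C^{1,\alpha}$, for every $\alpha<1/3$, to a function $u$, and $\xi_q\to\nabla u$ uniformly.

Let $\Gamma$ be the completion of the increasing union of the trees $\Gamma_q$. All its points are within distance $2K\varepsilon_q$ of $\Gamma_q$, so it is compact. It is a tree, since the completion of an $\mathbb{R}$-tree is an $\mathbb{R}$-tree. The mappings $\varphi_q$ extend one another with bounded Lipschitz constants, so they define a Lipschitz mapping $\varphi$ on $\Gamma$. By (3.6), the sequence $(g_q)_q$ converges uniformly to some $g:\mathbb{T}\to\Gamma$. It remains to pass to the limit in $G(\cdot,u_q,\xi_q)=\varphi\circ g_q$. □

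This yields the representation theorem.

**Theorem 3.1** *Let $S_0$ be a body of $\mathbb{R}^3$ whose boundary is a $C^\infty$ torus, and let $\sigma>0$. Then, there is a $C^1$ diffeomorphism $H$ of $\mathbb{R}^3$, with $\|H-\mathrm{id}\|\le\sigma$, such that the body $S:=H(S_0)$ has the following properties:*

(a) *it is of class $C^{1,\alpha}$ for every $\alpha<1/3$;*

(b) *its normal map is $\varphi\circ g$, where $g$ is continuous with values in a tree and $\varphi$ is Lipschitz;*

(c) *no price is robust for $S$.*

*Proof* Consider first any $C^\infty$ embedding $X:\mathbb{T}\to\mathbb{R}^3$, with outer unit normal $\mathbf{n}$. Choose $t_0>0$ such that $(x,t)\mapsto X(x)+t\mathbf{n}(x)$ is an embedding of $\mathbb{T}\times\,]-2t_0,2t_0[$. Let $G_X(x,t,\xi)$ be the unit vector $p$ determined by

$$\langle p,\mathbf{n}\rangle>0,\qquad\xi_i=-\frac{\langle p,\partial_iX+t\,\partial_i\mathbf{n}\rangle}{\langle p,\mathbf{n}\rangle}\quad(i=1,2). \tag{3.9}$$

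The vectors $\partial_iX+t\,\partial_i\mathbf{n}$ form a basis of $\mathbf{n}^\perp$, so $G_X$ is well defined and satisfies (3.1). So does $R(x)^{-1}G_X$, for any smooth $R:\mathbb{T}\to SO(3)$.

If $u$ is of class $C^1$ and $\|u\|$ is small, then $X+u\mathbf{n}$ is an embedding whose outer normal is $G_X(\cdot,u,\nabla u)$. It is the image of $X$ by a diffeomorphism of $\mathbb{R}^3$ which moves points by at most $\|u\|$, namely

$$X+t\mathbf{n}\mapsto X+(t+\theta(t)u)\,\mathbf{n}.$$

Here $\theta$ is a fixed smooth function with values in $[0,1]$, supported in $]-t_0,t_0[$, with $\theta(0)=1$, and we require $\|u\|\,\|\theta'\|<1$.

Now let $X_0$ parametrize $\operatorname{bdry}S_0$, with outer normal $\mathbf{n}_0$. The degree of $\mathbf{n}_0$ is half the Euler characteristic of the torus, that is, zero. By Hopf's theorem, $\mathbf{n}_0$ is then smoothly homotopic to a constant $p_0$ (see [14] for both facts). Choose smooth mappings $f_0=\mathbf{n}_0,f_1,\dots,f_J\equiv p_0$ from $\mathbb{T}$ into $\mathbb{S}^2$, such that the angle between $f_j$ and $f_{j+1}$ is everywhere at most $\pi/8$. With the rotations (2.1), put

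$$R_J:=I,\qquad R_j:=O(f_{j+1},f_j)\,R_{j+1}\quad\text{for }0\le j<J.$$

Then $R_0p_0=\mathbf{n}_0$, and the angle between $R_jp$ and $R_{j+1}p$ is at most $\pi/8$ for every unit vector $p$.

**Claim.** *For $j=0,\dots,J$, there are a $C^\infty$ embedding $X_j$, with outer normal $\mathbf{n}_j$, and a mapping $h_j=\varphi_j\circ g_j$, with Lipschitz factors and through a finite tree, such that:*

- *the angle between $\mathbf{n}_j$ and $R_jh_j$ is everywhere less than $\pi/4$;*
- *$X_j$ is the image of $X_0$ by a diffeomorphism of $\mathbb{R}^3$ moving points by at most $j\sigma/(J+1)$.*

For $j=0$, take $h_0\equiv p_0$ and a tree reduced to one point. Suppose the claim true for some $j<J$. The angle between $\mathbf{n}_j$ and $R_{j+1}h_j$ is less than $3\pi/8$. So, the formula (3.9), written for $X_j$ with $t=0$ and $p=R_{j+1}h_j$, defines a Lipschitz mapping $\xi_0$. For $G:=R_{j+1}^{-1}G_{X_j}$, we have

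$$G(\cdot,0,\xi_0)=\varphi_j\circ g_j.$$

Proposition 3.2(a), with $u_0=0$, gives an arbitrarily small smooth function $u$ and a new mapping $h_{j+1}$, such that $R_{j+1}^{-1}G_{X_j}(\cdot,u,\nabla u)$ is as close as we wish to $h_{j+1}$. The embedding $X_{j+1}:=X_j+u\mathbf{n}_j$ has the required properties, and the claim is proved.

For $j=J$ we have $R_J=I$. So, in the same way, $G_{X_J}(\cdot,0,\xi_0)=\varphi_J\circ g_J$ for some Lipschitz $\xi_0$. Apply Proposition 3.2(b) with $G=G_{X_J}$ and $u_0=0$, taking $\|u\|$ small and at most $\sigma/(J+1)$. The embedding $X_J+u\mathbf{n}_J$ bounds a body $S=H(S_0)$ satisfying (a) and (b). Finally, (c) follows from Corollary 2.1. □

Combining Theorems 1.1, 2.1 and 3.1, we can say exactly when robustness may fail, for connected boundaries and away from the critical exponent.

**Theorem 3.2** *Let $S_0$ be a body of $\mathbb{R}^3$ with connected $C^\infty$ boundary, and let $\alpha\in]0,1]$ with $\alpha\ne1/3$. Then, the following are equivalent:*

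(a) *$\chi(S_0)=0$ and $\alpha<1/3$;*

(b) *$S_0$ has images, by $C^1$ diffeomorphisms of $\mathbb{R}^3$ arbitrarily uniformly close to the identity, which are of class $C^{1,\alpha}$ and whose normal map factors through a tree;*

(c) *some body of class $C^{1,\alpha}$, homeomorphic to $S_0$, has no robust price.*

*Proof* Since $\chi(\operatorname{bdry}S_0)=2\chi(S_0)$, the equality $\chi(S_0)=0$ means that the boundary is a torus. So, (a) ⇒ (b) results from Theorem 3.1, and (b) ⇒ (c) from Corollary 2.1. If (c) holds, Theorem 1.1 gives $\chi(S_0)=0$ and Theorem 2.1 excludes $\alpha>1/3$. □

## 4 Applications to mathematical programming and to marginal pricing

### 4.1 Linear objectives

Given a body $S$ of $\mathbb{R}^3$ and $p\in\mathbb{S}^2$, consider the problem

$$(P_p)\quad\begin{cases}\text{Maximize}&\langle p,x\rangle\\ \text{subject to}&\Delta_S(x)=0.\end{cases}$$

Its stationary points, in the sense of the multiplier rule of [6, Proposition 4.1], are the boundary points where $\nu(x)=\pm p$. The corresponding values of the objective form the set $V(p)\cup(-V(-p))$. Whitney [20] showed that the critical values of one particular $C^1$ function of two variables may fill an interval. Above the exponent $1/3$ this happens only for exceptional objectives, whereas below it, it may happen for almost all of them.

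**Corollary 4.1** *The following hold.*

(a) *If $S$ is of class $C^{1,\alpha}$ with $\alpha>1/3$, then for almost every $p$ the stationary values of $(P_p)$ have measure zero.*

(b) *If $S$ is a body given by Theorem 3.1, then for almost every $p$ they contain a nondegenerate interval ending at the optimal value.*

*Proof* The assertion (a) follows from Proposition 2.3. For (b), the maximizer is unique for almost every $p$ and no price is robust, so Proposition 2.2 applies. □

A similar phenomenon occurs for functions, and it is dense.

**Corollary 4.2** *Every continuous periodic function on $\mathbb{R}^2$ is a uniform limit of periodic functions $f$, of class $C^{1,\alpha}$ for all $\alpha<1/3$, whose gradient factors through a tree. For these functions, the Brouwer degree $\deg(\nabla f,U,p)$ is zero for every bounded open set $U$ and every $p\notin\nabla f(\operatorname{bdry}U)$.*

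*Proof* It suffices to approximate a smooth function $u_0$. Take $t_0>2\|u_0\|$ and $G(x,t,\xi):=(\xi,-1)/\sqrt{1+|\xi|^2}$. The pair $(u_0,0)$ is represented by a tree reduced to one point. Proposition 3.2(b) then gives $f$, and $\nabla f$ factors through the subtree $g(\mathbb{T})$. As in Corollary 2.1, $\nabla f$ is a uniform limit of continuous mappings with images of measure zero, so all its degrees vanish. □

If the given function has a strict local maximum and $f$ is close to it, then the range of $\nabla f$ is a neighbourhood of $0$ and the graph of $f$ is not developable. So, below the exponent $1/3$, the assumptions on the Gauss image in [12,16] cannot be replaced by the vanishing of all its degrees.

### 4.2 Marginal pricing in higher dimensions

The failure of robustness is not particular to three commodities.

**Corollary 4.3** *For each $n\ge3$, there is a connected body of $\mathbb{R}^n$, of class $C^{1,\alpha}$ for all $\alpha<1/3$, for which no price is robust.*

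*Proof* Let $n>3$. Translate a body $S$ of Theorem 3.1 into the half-space $\{x_3>0\}$, and put

$$\tilde S:=\{(x_1,x_2,y)\in\mathbb{R}^2\times\mathbb{R}^{n-2}:\ (x_1,x_2,|y|)\in S\}.$$

Its normal map is $(\nu_1,\nu_2,\nu_3\,y/|y|)$, where $\nu$ is evaluated at $(x_1,x_2,|y|)$. Replace $\nu$ by the approximations of Corollary 2.1. The resulting mappings take their values in Lipschitz images of the product of a finite tree with $\mathbb{S}^{n-3}$, and these images have measure zero in $\mathbb{S}^{n-1}$. Proposition 2.1 concludes the proof. □

On such a set, the rule (1.1) has a solution for every price, and yet for every price all the solutions can be removed by an arbitrarily small continuous perturbation. The topological assumption of Theorem 1.1 therefore cannot be dropped, even for mappings close to a constant and sets with $C^1$ boundary.

Two questions remain open. In $\mathbb{R}^3$, Theorems 2.1 and 3.1 do not decide the case where $\omega(r)$ is exactly of order $r^{1/3}$. In $\mathbb{R}^n$ with $n>3$, Corollary 4.3 shows that the critical exponent is at least $1/3$, but the winding number argument of Proposition 2.2 is two-dimensional and gives no matching upper bound.
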